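# Sensitivity-Based Distributed Programming at the Optimal Rate per Communication Round for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast agents that communicate only with their neighbors can solve a non-convex nonlinear program (NLP) near a regular minimizer. Let $c$ bound the coupling between the agents, and let $1/\gamma$ be a Lipschitz constant of the central primal-dual solution under perturbations. For neighbor-affine NLPs, the best worst-case convergence factor per communication round is exactly $c/(c+\gamma)$. A sensitivity-based method that sends two vectors per round attains this factor for every coupling strength, whatever the network size and the conditioning of the subproblems. No algorithm improves on it, even with messages of unlimited size. A second method retains the optimal order while the active set changes. For distributed model predictive control of linear networks, we determine up to one round how many rounds per sampling step are needed for stability.

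## I. Introduction

In distributed model predictive control (DMPC) and in the operation of power networks, many subsystems solve one large NLP together. Each subsystem can compute quickly, but every exchange of messages takes time. The number of communication rounds therefore limits what can be done in real time.

Several methods converge locally on non-convex problems. ALADIN does so quadratically, with the help of a coordinator [1]. Decentralized SQP [2], ADMM with a large penalty [3], and progressive decoupling [4] converge linearly without one. Message passing gives explicit rates for unconstrained problems [5].

Sensitivity-based distributed programming (SBDP) lets each agent solve its own NLP, corrected by first-order sensitivities of its neighbors [6]. Pierer von Esch, Völz and Graichen [7] prove its local convergence for non-convex NLPs under a diagonal dominance condition, which they enforce in optimal control by shortening the horizon. Their method SBDP+ [8] removes this condition by a transformed update with a sufficiently small step size. Its rate is given implicitly by a Lyapunov equation for the whole network. These results leave open how many rounds a given coupling requires, and whether anything is lost by exchanging only sensitivities.

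Matching upper and lower bounds are known for convex consensus problems [9], [10]. The closest result is due to Luo, Rodomanov and Stich [11]. They show that, for convex-concave saddle problems, the optimal number of rounds of gradient-span methods depends on the coupling and not on the local conditioning. For non-convex NLPs, Shin, Anitescu and Zavala [12] prove exponential decay of sensitivity along the graph, at a rate governed by the condition number of the full Karush-Kuhn-Tucker (KKT) matrix. Decay estimates involving only the coupling and a spectral gap go back to Combes and Thomas [13].

This work answers both questions for non-convex NLPs with coupled constraints. The contributions are as follows:

- We give a sensitivity-based method with convergence factor $c/(c+\gamma)$ per round. It needs neither weak coupling, nor regular subproblems, nor strict complementarity.
- We prove that this factor is optimal among all neighbor-to-neighbor algorithms. In the worst case, exchanging Hessians or entire models does not help.
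- We give a method of optimal order whose rate and region of convergence are unaffected by active-set changes.
- We show that stabilizing linear networks with open-loop growth factor $a$ has a threshold of $\ln a/\ln(1+\gamma/c)$ rounds per sampling step, up to one round.

We use Polyak's momentum [14], the dilation of a contraction to an isometry [15], the accelerated scheme of Monteiro and Svaiter [16], and Rockafellar's idea of eliciting convexity by augmentation [4]. The lower bounds use chains and resisting oracles as in [9], [10], [17]. The main new step is to freeze the neighbors at a filtered trajectory. This implements the dilation and lets a least-squares step, which normally takes two rounds, run in one.

Section II states the problem, Section III presents the methods, and Section IV analyzes them. Section V treats optimal control, Section VI evaluates the rates, and Section VII concludes.

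*Notation:* Norms are Euclidean or spectral, and $\mathcal B_r(v)$ is the closed ball of radius $r$ around $v$. The symbol $\nabla$ denotes a gradient or a Jacobian. Dropping an agent index means stacking over all agents.

## II. Problem Statement

The agents are the vertices $i\in\mathcal V$ of an undirected graph with neighbor sets $\mathcal N_i$. They solve the central NLP

$$\min_x\ \sum_{i\in\mathcal V}f_i(x_i,x_{\mathcal N_i})\quad\text{s.t.}\quad g_i(x_i,x_{\mathcal N_i})\in\mathcal C_i,\quad i\in\mathcal V. \tag{1}$$

Each $\mathcal C_i$ is a product of sets $\{0\}$ and $(-\infty,0]$, which describe equalities and inequalities. All functions are of class $C^3$. As in [7], the NLP is called *neighbor-affine* if

$$f_i=f_{ii}(x_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),\qquad g_i=g_{ii}(x_i)+\sum_{j\in\mathcal N_i}g_{ij}(x_i,x_j). \tag{2}$$

All terms may be nonlinear. The functions $f_{ii},g_{ii}$ are private, while $f_{ij},g_{ij}$ are known at both ends of the edge. We assume (2) and treat the general structure in Remark 1.

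Split the total cost and the stacked constraints into local and coupling parts, $f=f^l+f^c$ and $g=g^l+g^c$. The Lagrangian $L=f+\lambda^\top g$ splits accordingly into $L^l+L^c$. With $p_i=(x_i,\lambda_i)$, define

$$F=\nabla_pL=F^l+F^c,\qquad F^l=\nabla_pL^l,\qquad F^c=\nabla_pL^c. \tag{3}$$

The block $F^l_i$ depends only on $p_i$. The *sensitivity* $F_i^c$ depends on $p_i$ and $p_{\mathcal N_i}$.

In one *round*, each agent sends one message to each neighbor. Local computations are not counted.

## III. Distributed Sensitivity-Based Solution

### A. SBDP with filtered sensitivities

Given an initial point $p^0$, let the *working set* $\mathcal W$ consist of all equalities and of the inequalities with $[\lambda^0+g(x^0)]_k>0$. These are treated as equalities. The other constraints and their multipliers are dropped. Whenever we discuss Algorithm 1, $p$ and $F$ refer to this reduced problem, whose KKT system is $F(p)=0$.

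For bilinear $f_{ij}$ and for $g_{ij}$ linear in $x_j$ alone, an iteration of SBDP solves

$$F_i^l(p_i^{q+1})+F_i^c(p^q)=0. \tag{4}$$

We instead freeze the sensitivities at a filtered point $z^q$, and each agent transmits its residual

$$s_i^q=F_i^l(p_i^q)+F_i^c(z^q). \tag{5}$$

With parameters $c>0$ and $\rho\in(0,1)$ and the local KKT matrix $M_i^q=\nabla F_i^l(p_i^q)$, it then computes

$$d_i^q=M_i^qF_i(p^q)+c\big[F_i^c(p^q+s^q/c)-F_i^c(p^q)\big]+c^2(p_i^q-z_i^q) \tag{6}$$

and updates

$$\begin{aligned}
p_i^{q+1}&=p_i^q+\rho^2(p_i^q-p_i^{q-1})-(1+\rho)\Big((M_i^q)^2+\tfrac{c^2}{\rho}I\Big)^{-1}d_i^q,\\
z_j^{q+1}&=z_j^q+\rho^2(z_j^q-z_j^{q-1})+(1+\rho)(p_j^q-z_j^q),\qquad j\in\mathcal N_i\cup\{i\}.
\end{aligned} \tag{7}$$

The inverse always exists. The neighbors' filter states are computed from earlier messages, so each iteration takes one round.

> **Algorithm 1** (filtered SBDP for agent $i$)
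>
> In two initial rounds, exchange $p_i^0$ and the working set. Set $p^{-1}=z^{-1}=z^0=p^0$ and $q=0$.
> 1. Compute $s_i^q$ by (5).
> 2. Send $(p_i^q,s_i^q)$ to all neighbors.
> 3. Evaluate (6) and (7), increase $q$, and return to line 1.

### B. SBDP for changing active sets

The second method keeps all inequalities in the subproblems. It has parameters $\gamma>0$ and $\kappa\ge1$, and we set $\theta=12\gamma\kappa^2$. Each agent introduces a variable $w_i$ such that $\gamma\kappa w_i$ stands for its coupling term $g_i^c$. For $\xi=(x,w)$ and a multiplier estimate $\bar\lambda$, let

$$b(\xi)=\gamma\kappa w-g^c(x),\qquad S(\xi)=f^c(x)-\bar\lambda^\top b(\xi)+\frac{5}{2\gamma}\|b(\xi)\|^2. \tag{8}$$

The local NLP at a reference point $\tilde\xi$ is

$$\min_{\xi_i}\ f_{ii}(x_i)+\nabla_{\xi_i}S(\tilde\xi)^\top(\xi_i-\tilde\xi_i)+\frac\theta2\|\xi_i-\tilde\xi_i\|^2\quad\text{s.t.}\quad g_{ii}(x_i)+\gamma\kappa w_i\in\mathcal C_i. \tag{9}$$

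Because of $w_i$, it is always feasible and its constraint gradients are linearly independent. As is customary in local analyses, the agent selects a stationary point nearest to $\tilde\xi_i$.

> **Algorithm 2** (one cycle from $\bar p=(\bar x,\bar\lambda)$, executed blockwise by the agents)
>
> Set $\xi^0=\eta^0=(\bar x,g^c(\bar x)/(\gamma\kappa))$ and $n=\lceil140\kappa\rceil$. For $k=0,\dots,n-1$:
> 1. Set $\tilde\xi^k=(k\xi^k+2\eta^k)/(k+2)$.
> 2. Obtain $\xi^{k+1}$ from (9) at $\tilde\xi^k$.
> 3. Set $s^{k+1}=\nabla S(\xi^{k+1})-\nabla S(\tilde\xi^k)-\theta(\xi^{k+1}-\tilde\xi^k)$.
> 4. Set $\eta^{k+1}=\eta^k-\frac{k+1}{2\theta}s^{k+1}$.
>
> Return $\bar p^+=(x^n,\ \bar\lambda-5b(\xi^n)/\gamma)$.

Evaluating $\nabla S$ takes two rounds, one for $x$ and one for the partial gradients. A cycle thus takes at most $4n+1$ rounds.

**Remark 1.** Without (2), an evaluation of $F^c$ also takes two rounds. The evaluations at $p^q$, $p^q+s^q/c$ and $z^{q+1}$ can be done together. Algorithm 1 then needs two rounds per iteration, and Algorithm 2 is unchanged. Theorems 1 and 2 hold with the same proofs.

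**Example 1.** Consider minimizing $\frac12x_1^2-\frac12x_2^2$ subject to $x_1-2x_2=0$, with the constraint assigned to agent 1. The origin is a regular minimizer, but the SBDP subproblem of agent 2 is unbounded below. The update (7) is well defined.

## IV. Algorithmic Analysis

We first introduce the two constants that govern the rate. We then prove the upper bounds, followed by the lower bounds.

### A. Optimality conditions and coupling number

**Assumption 1.** The KKT point $p^*$ of (1) has linearly independent active constraint gradients. Moreover, $\nabla^2_{xx}L(p^*)$ is positive definite on the common null space of the gradients of the equalities and of the inequalities with positive multiplier.

Consider the perturbed NLP

$$\min_x\ f(x)-v^\top x\quad\text{s.t.}\quad g(x)+b\in\mathcal C. \tag{10}$$

Assumption 1 implies strong regularity [18] and uniform second-order growth [19, Sec. 5.1]. Hence there are $\gamma,R>0$ such that the following holds for $\|(v,b)\|\le\gamma R$:

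- **(S1)** NLP (10) has exactly one KKT point $p(v,b)$ in $\mathcal B_R(p^*)$.
- **(S2)** Its primal part is optimal among the feasible points in $\mathcal B_R(x^*)$.
- **(S3)** The map $p(\cdot,\cdot)$ is Lipschitz with constant $1/\gamma$.

Fix any such $\gamma$ and $R$, and let $c>0$ satisfy $\|\nabla F^c\|\le c$ on $\mathcal B_R(p^*)$. We call $(c,\gamma)$ the *constants* of the NLP. The coupling number and the associated factor are

$$\chi=\frac c\gamma,\qquad \rho_*=\frac{\chi}{1+\chi}=\frac{c}{c+\gamma}. \tag{11}$$

A working set is *admissible* if it contains all equalities, all inequalities with positive multiplier at $p^*$, and no constraint that is inactive at $x^*$. By continuity, $\mathcal W$ is admissible when $p^0$ is close to $p^*$.

**Lemma 1.** *For an admissible working set, $F(p^*)=0$, and $K=\nabla F(p^*)$ satisfies $\|Ke\|\ge\gamma\|e\|$ for all $e$.*

*Proof.* The first claim is immediate. For small $t>0$, obtain $p_t$ from $p^*$ by adding $t$ to the multipliers of the inequalities in $\mathcal W$. Every $p$ sufficiently near $p_t$, extended by zero multipliers, is a KKT point of (10) with $v=\nabla_xL(p)$, $b_k=-g_k(x)$ for $k\in\mathcal W$, and $b_k=-t$ otherwise. Thus (S1) and (S3) give $\|F(p)-F(p_t)\|\ge\gamma\|p-p_t\|$. Differentiate at $p_t$ and let $t\to0$. ∎

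### B. Local convergence

Write $K=M+N$, where $M=\nabla F^l(p^*)$ is block diagonal and $N=\nabla F^c(p^*)$. The next lemma is the core of the analysis. It places no condition on $M$ itself. We allow rectangular matrices for use in Section V.

**Lemma 2.** *Let $K=M+N$ with $\|N\|\le c$ and $\|Ke\|\ge\gamma\|e\|$ for all $e$. For $\rho\in(0,1)$, define*

$$P=M^\top M+\frac{c^2}{\rho}I,\qquad D=c^2I-N^\top N,\qquad G=\begin{bmatrix}KP^{-1/2}&0\\ D^{1/2}P^{-1/2}&-I\end{bmatrix}. \tag{12}$$

*The spectrum of $(1+\rho)G^\top G$ lies in $(0,(1+\rho)^2]$. If $\rho\ge\rho_*$, it lies in $[(1-\rho)^2,(1+\rho)^2]$.*

*Proof.* For $\omega=(P^{1/2}e,w)$, put $y_1=(Me,-w)$ and $y_2=(Ne,D^{1/2}e)$. Then

$$G\omega=y_1+y_2,\qquad \|y_2\|=c\|e\|,\qquad \|\omega\|^2=\|y_1\|^2+\|y_2\|^2/\rho.$$

Young's inequality gives $\|G\omega\|^2\le(1+\rho)\|\omega\|^2$. The first block of $G\omega$ is $Ke$, so $\|y_2\|\le\chi\|G\omega\|$ and $\|y_1\|\le(1+\chi)\|G\omega\|$. Hence $G$ is injective. If $\rho\ge\rho_*$, then $\chi\le\rho/(1-\rho)$, and therefore

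$$\|\omega\|^2\le\frac{1+\rho}{(1-\rho)^2}\|G\omega\|^2.\qquad∎$$

**Theorem 1.** *Let Assumption 1 hold and let the working set be admissible. Let $\ell$ be a Lipschitz constant of $\nabla F^l$ and $\nabla F^c$ on $\mathcal B_R(p^*)$.*

*i) For every $\rho\in(0,1)$, Algorithm 1 converges locally and R-linearly to $p^*$.*

*ii) For $\rho\in[\rho_*,1)$, there is $\delta>0$, depending only on $c,\rho,R,\ell$, such that $\|K(p^0-p^*)\|\le\delta$ implies, for all $q\ge0$,*

$$\gamma\|p^q-p^*\|\le\|K(p^q-p^*)\|\le(3q+1)\rho^q\,\|K(p^0-p^*)\|. \tag{13}$$

*For equality-constrained quadratic programs, $\delta=\infty$.*

*Proof.* See Appendix A. ∎

The quantity $\|K(p-p^*)\|$ is the linearized KKT residual. The proof uses $c$ and $\gamma$ only through $\|N\|\le c$ and $\|K^{-1}\|\le1/\gamma$.

**Remark 2.** By i), convergence requires no knowledge of $\gamma$. A bound $c\ge\max_i\sum_j\|N_{ij}\|$ suffices, and this can be checked agent by agent. Like Newton's method, Algorithm 1 is also attracted by nonsingular KKT points that are not minimizers.

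**Example 1 (cont.).** The characteristic polynomial of $K$ is $t^3-6t+3$, which has no root in $[-\frac12,\frac12]$. We may take $\gamma=\frac12$ and $c=2$. Algorithm 1 with $\rho=\frac45$ satisfies (13) from every initial point.

### C. Convergence under active-set changes

Identifying an admissible working set requires a very accurate initial point if some multiplier or slack is small. Algorithm 2 avoids this. Its analysis rests on the convexity that is implied by (S1)–(S3).

**Lemma 3.** *Let $(x,\lambda)=p(v,b)$. Let $x'=x+\Delta x\in\mathcal B_R(x^*)$ and $b'=b+\Delta b$ satisfy $g(x')+b'\in\mathcal C$ and $\|(v+\gamma\Delta x,b')\|\le\gamma R$. Then*

$$f(x')\ge f(x)+v^\top\Delta x+\lambda^\top\Delta b+\frac\gamma2\|\Delta x\|^2-\frac1{2\gamma}\|\Delta b\|^2. \tag{14}$$

*Proof.* Let $V(v,b)$ be the value of (10) at $p(v,b)$. By complementarity, $V=f(x)-v^\top x+\lambda^\top(g(x)+b)$. Along a segment of parameters, $p$ is Lipschitz, so we may differentiate almost everywhere. The terms in $\dot x$ vanish by stationarity. The terms in $\dot\lambda$ vanish because the multiplier of an inactive constraint is locally zero. Thus $\nabla V=(-x,\lambda)$, which is $1/\gamma$-Lipschitz. With $v'=v+\gamma\Delta x$, (S2) gives

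$$f(x')-v'^\top x'\ge V(v',b')\ge V(v,b)-\gamma x^\top\Delta x+\lambda^\top\Delta b-\frac\gamma2\|\Delta x\|^2-\frac1{2\gamma}\|\Delta b\|^2.$$

Rearranging yields (14). ∎

Let $c_g,c_f\le c$ bound $\|\nabla g^c\|$ and $\|\nabla_{xx}^2L^c\|$ on $\mathcal B_R(p^*)$, and choose

$$\kappa=\max\big\{1,\ c_g/\gamma,\ \sqrt{c_f/\gamma}\big\}\le\max\{1,\chi\}. \tag{15}$$

**Theorem 2.** *There is an absolute constant $C_0$ such that, under Assumption 1, $\|\bar p-p^*\|\le R/(C_0\kappa^4)$ implies that Algorithm 2 is well defined and*

$$\|\bar p^+-p^*\|\le\tfrac12\|\bar p-p^*\|.$$

*Hence $O(\kappa\log(1/\epsilon))$ rounds reduce the error by a factor $\epsilon\le\frac12$.*

*Proof.* See Appendix B. ∎

The local functions enter Theorem 2 only through $\gamma$ and $R$. Any number of active-set changes may occur inside the region of convergence. The numerical constants have not been optimized.

### D. Optimality of the rate

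**Theorem 3.** *Let $c,\gamma>0$ and $q\ge0$. Consider a deterministic algorithm of either of the following types.*

*i) It uses $q$ rounds, with arbitrary messages and arbitrary local computations.*

*ii) It knows all local functions and accesses the couplings by evaluating $F^c$ in $q$ adaptive stages. The number of evaluations per stage is bounded independently of the dimension.*

*Then there is a neighbor-affine NLP satisfying Assumption 1, with constants $(c,\gamma)$ and with $p^*\ne0$ arbitrarily close to $p^0=0$, on which the output $p$ satisfies*

$$\gamma\|p-p^*\|\ge(1-\rho_*)\rho_*^{\,q+1}\|K(p^0-p^*)\|. \tag{16}$$

*In case i), the graph is a path and the $x_i$ are scalar. In case ii), two agents suffice.*

*Proof.* See Appendix C. ∎

Algorithm 1 is of both types, with one round and one stage per iteration. Case ii) shows that, for sensitivity-based methods, the bound is not caused by a large diameter. Combining (13) and (16), and counting the two initial rounds, gives the main result.

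**Corollary 1.** *Let $\mathcal E_q$ be the best factor by which $q\ge2$ rounds can be guaranteed to reduce the linearized KKT residual, over all neighbor-affine NLPs with constants $(c,\gamma)$ and all sufficiently close initial points. Then*

$$(1-\rho_*)\rho_*^{\,q+1}\le\mathcal E_q\le3q\,\rho_*^{\,q-2},\qquad\text{so}\qquad\lim_{q\to\infty}\mathcal E_q^{1/q}=\frac{c}{c+\gamma}.$$

This is a worst-case statement, uniform in the size of the network. A particular NLP may allow faster convergence.

**Remark 3.** Both coupling terms in (15) are necessary as $\epsilon\to0$. The instances of Theorem 3 have $c_f=0$, which accounts for $c_g/\gamma$. For the other term, apply the argument of case i) to the unconstrained cost

$$\frac{c_f+\gamma}{2}\sum_{i=0}^nx_i^2-\frac{c_f}{2}\sum_{i=0}^{n-1}x_ix_{i+1}-\frac{c_f\varrho}{4}x_n^2\mp\varepsilon x_0,$$

where $\varrho\in(0,1)$ solves $\varrho+1/\varrho=2+2\gamma/c_f$. Its Hessian is at least $\gamma I$, and its minimizer satisfies $x_i=\varrho^ix_0$. Moreover, $1-\varrho\sim\sqrt{2\gamma/c_f}$ as $c_f/\gamma\to\infty$.

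## V. Application to Distributed Optimal Control

### A. Central optimal control problem

Let $\underline x$ denote the state and $u$ the control. An Euler discretization with $T$ steps of length $\Delta t$, divided by $\Delta t$, reads

$$\min\ \sum_{i\in\mathcal V}\sum_{t=0}^{T-1}l_i(\underline x_i^t,u_i^t,\underline x_{\mathcal N_i}^t)\quad\text{s.t.}\quad\frac{\underline x_i^{t+1}-\underline x_i^t}{\Delta t}=\phi_i(\underline x_i^t,u_i^t,\underline x_{\mathcal N_i}^t). \tag{17}$$

The initial state is given, the functions are neighbor-affine, and local state and input constraints may be added. A short horizon does not always make SBDP converge on (17).

**Example 2.** Take two agents with $\dot y_i=v_i+2v_j$, $\dot v_i=u_i$, zero initial state, cost $u_i^2$, and terminal constraint $y_i\ge1$. For $T=2$, this constraint is $\Delta t(v_i^1+2v_j^1)\ge1$. It is active with a positive multiplier, and the regularity assumptions of [7] hold for all $\Delta t>0$. Near the solution, SBDP performs $v_i^1\leftarrow1/\Delta t-2v_j^1$. This recursion has eigenvalues $\pm2$ for every horizon length. Thus the existence of a convergent horizon, stated after [7, Thm. 2], can fail when terminal constraints are active.

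### B. Convergence analysis

Theorems 1 and 2 apply to (17) at every horizon where Assumption 1 holds. The rate is also uniform under the usual uniform regularity conditions.

**Corollary 2.** *Let $E$ be the Jacobian of an admissible working set of (17), and let $H=\nabla^2_{xx}L(p^*)$. Suppose that $\|H\|\le h$, that $H\succeq\mu I$ on $\ker E$, and that $EE^\top\succeq\sigma^2I$, with $\mu,\sigma>0$. Suppose that the coupling block of each time step has norm at most $c$. Then (13) holds with*

$$\frac1\gamma=\frac{(1+h/\sigma)^2}{\mu}+\frac{2+h/\sigma}{\sigma}.$$

*The factor $\rho_*$ has no further dependence on $T$, $\Delta t$ or $|\mathcal V|$.*

*Proof.* The matrix $N$ is block diagonal in time, so $\|N\|\le c$. Let $Hx+E^\top\lambda=v$ and $Ex=b$ with $\|(v,b)\|\le1$. Splitting $x$ along $\ker E$ and its orthogonal complement gives $\|x\|\le1/\sigma+(1+h/\sigma)/\mu$. Also, $\|\lambda\|\le(1+h\|x\|)/\sigma$. The sum of these bounds is $1/\gamma$. ∎

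In particular, the norm $\|E\|$, which grows like $1/\Delta t$, plays no role.

### C. Rounds per sampling step

Sufficiently many rounds per step are known to stabilize suboptimal DMPC [2], [20], and sufficient communication ranges for linear networks are given in [21]. We now determine how many rounds are needed. The result resembles the data-rate theorem [22], with rounds in place of bits.

Fix $a>1$, $c,\gamma>0$ and $\bar b\ge2c+\gamma$. Consider all plants

$$\underline x^{t+1}=A\underline x^t+Bu^t \tag{18}$$

on all finite graphs with the following properties.

- The matrix $[A\ B]$ is the sum of a block-diagonal matrix and a matrix of norm at most $c$ that couples only neighbors.
- The bounds $\|A\|\le a$ and $\|B\|\le\bar b$ hold.
- For every $T$, the matrix $E$ mapping $(u^0,\underline x^1,\dots,u^{T-1},\underline x^T)$ to $[\underline x^{t+1}-A\underline x^t-Bu^t]_{t<T}$, with $\underline x^0=0$, satisfies $EE^\top\succeq\gamma^2I$.

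The last property holds if some centralized feedback has $\ell^2$ gain at most $1/\gamma$ from additive disturbances to $(\underline x,u)$.

In each step, the agents measure their own states, communicate for $m$ rounds, and apply their inputs. They may keep any memory. We say that *$m$ rounds suffice* if all these plants admit such controllers with

$$\|\underline x^t\|+\|u^t\|\le C\beta^t\|\underline x^0\|,$$

where $C$ and $\beta<1$ do not depend on the plant or the graph.

**Theorem 4.** *Let $m_*=\ln a/\ln(1+\gamma/c)$. If $m\le m_*$, then $m$ rounds do not suffice. If $m>m_*+1$, then $m$ rounds suffice, using a DMPC scheme based on (7). The least sufficient $m$ is therefore $\lfloor m_*\rfloor+1$ or $\lfloor m_*\rfloor+2$.*

*Proof.* See Appendix D. ∎

The scheme in the proof uses an exact model, a long horizon, and all inputs of each plan. Its transient bound $C$ becomes large near the threshold.

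## VI. Evaluation

The following values come from closed formulas. No simulations were performed.

The iteration (4) has Jacobian $-M^{-1}N$. For $\chi<1$, the estimate $\|M^{-1}\|\le1/(\gamma-c)$ bounds its norm by $\chi/(1-\chi)$. This certifies convergence only for $\chi<\frac12$, whereas Algorithm 1 achieves $\chi/(1+\chi)$ for all $\chi$.

| Coupling number $\chi$ | 0.1 | 0.5 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| Factor certified for (4) by this estimate | 0.111 | none | none | none | none |
| Optimal factor $\rho_*$ | 0.091 | 0.333 | 0.5 | 0.909 | 0.990 |
| Asymptotic rounds per decimal digit | 0.96 | 2.10 | 3.32 | 24.2 | 231 |

A strong coupling need not make $\chi$ large. For zero cost and the constraints $x_1+cx_2=0$, $x_2-cx_1=0$, SBDP multiplies the error norm by $c$ in each iteration. Here $\gamma=\sqrt{1+c^2}$, so $\rho_*<\frac12$ for every $c$.

## VII. Conclusion

Near a regular minimizer of a neighbor-affine NLP, the worst-case cost of communication is determined by one number: the coupling strength times the sensitivity of the central solution. Exchanging two vectors per round attains the optimal factor exactly, and active-set changes cost at most a constant factor when $\chi\ge1$. The analogous ratio determines, up to one round, the communication needed to stabilize linear networks. The results for NLPs are local. Globalization, and whether the exact factor can be kept during active-set changes, remain open.

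## Appendix

### A. Proof of Theorem 1

Dividing $f$ and $g$ by $c$, with $\mathcal W$ fixed, leaves the iterates unchanged. So let $c=1$. Put

$$e=p-p^*,\qquad \zeta=z-p^*,\qquad \nu=\|P^{1/2}e\|+\|\zeta\|.$$

Each of $\|e\|$, $\|Me\|$ and $\|\zeta\|$ is at most $\nu$. Below, $\nu\le\nu_0$, where $\nu_0$ and the constants in $O(\cdot)$ depend only on $R$ and $\ell$.

*Linearization.* Taylor's theorem gives $F(p)=Ke+O(\nu^2)$ and $s=Me+N\zeta+O(\nu^2)$. Both are $O(\nu)$. Since $D=I-N^2$,

$$F^c(p+s)-F^c(p)+p-z=NKe+D(e-\zeta)+O(\nu^2).$$

Let $\tilde M=\nabla F^l(p)$, $\tau=\rho^{-1/2}\ge1$ and $\tilde P=\tilde M^2+\tau^2I$. The matrix $P^{1/2}(M-\mathrm i\tau I)^{-1}$ is unitary, so the resolvent identity yields

$$\big\|P^{1/2}\big[(\tilde M-\mathrm i\tau I)^{-1}-(M-\mathrm i\tau I)^{-1}\big]\big\|\le\ell\nu/\tau.$$

Taking real and imaginary parts gives

$$P^{1/2}\tilde P^{-1}\tilde M=P^{-1/2}M+O(\nu),\qquad P^{1/2}\tilde P^{-1}=P^{-1/2}+O(\nu).$$

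Both leading terms have norm at most one. Consequently,

$$P^{1/2}\tilde P^{-1}d=P^{-1/2}\big(K^\top Ke+D(e-\zeta)\big)+O(\nu^2).$$

For $\omega=(P^{1/2}e,D^{1/2}\zeta)$, the update (7) therefore becomes

$$\omega^{q+1}=2\rho X\omega^q-\rho^2\omega^{q-1}+\psi^q,\qquad X=\frac{(1+\rho^2)I-(1+\rho)G^\top G}{2\rho}, \tag{19}$$

with $\|\psi^q\|\le C_1\nu_q^2$. The filter itself satisfies

$$\zeta^{q+1}=2\rho\,\tfrac{\rho-1}{2}\,\zeta^q-\rho^2\zeta^{q-1}+(1+\rho)e^q. \tag{20}$$

*Statement i).* By Lemma 2, each eigenvalue $\vartheta$ of $(1+\rho)G^\top G$ lies in $(0,2+2\rho^2)$. The roots of $t^2-(1+\rho^2-\vartheta)t+\rho^2$ thus lie in the open unit disk. In the linearized iteration, $\omega^q$ and hence $e^q$ decay exponentially for all initial data. By (20), so does $\zeta^q$. The linearization has spectral radius below one, which proves i).

*Statement ii).* Lemma 2 now gives $\|X\|\le1$. The Chebyshev polynomials $U_k$ of the second kind satisfy $|U_k|\le k+1$ on $[-1,1]$. With $U_{-1}=0$ and $\omega^{-1}=\omega^0$, the solution of (19) is

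$$\omega^q=\rho^q\big(U_q(X)-\rho U_{q-1}(X)\big)\omega^0+\sum_{k<q}\rho^{q-1-k}U_{q-1-k}(X)\psi^k.$$

The matrix $X$ commutes with $G^\top G$, and $\|G\|\le\sqrt2$. Since $\zeta^0=e^0$, we have $\|G\omega^0\|=\|Ke^0\|=:\delta_0$. Hence

$$\|Ke^q\|\le\|G\omega^q\|\le(2q+1)\rho^q\delta_0+\sqrt2\,C_1q\rho^q\sum_{k<q}\rho^{-k-1}\nu_k^2. \tag{21}$$

Suppose that $\|G\omega^k\|\le(3k+1)\rho^k\delta_0$ for $k<q$. Lemma 2 then bounds $\|P^{1/2}e^k\|$, and the same solution formula applied to (20) bounds $\|\zeta^k\|$. This gives $\nu_k\le C_2(k+1)^3\rho^k\delta_0$ for $k<q$, with $C_2$ depending only on $\rho$. Choose $\delta$ such that

$$C_2\delta\sup_k\,(k+1)^3\rho^k\le\nu_0,\qquad\sqrt2\,C_1C_2^2\,\delta\sum_{k\ge0}(k+1)^6\rho^{k-1}\le1.$$

For $\delta_0\le\delta$, (21) then gives $\|G\omega^q\|\le(3q+1)\rho^q\delta_0$, which completes the induction. For equality-constrained quadratic programs, $\psi^q=0$ and no smallness is needed. ∎

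### B. Proof of Theorem 2

Dividing $f$ and $g$ by $\gamma$, assume $\gamma=1$. Then $\|\nabla g^c\|\le\kappa$ and $\|\nabla^2_{xx}L^c\|\le\kappa^2$ on $\mathcal B_R(p^*)$. Take any $\varepsilon>0$ with $\|\bar p-p^*\|\le\varepsilon\le R/(C_0\kappa^4)$. The constants in $O(\cdot)$ are absolute, so a large $C_0$ makes every quantity of size $O(\kappa^4\varepsilon)$ as small a fraction of $R$ as required. Put

$$\Psi=f^l+S,\qquad\Omega=\{\xi:g^l(x)+\kappa w\in\mathcal C\}=\{\xi:g(x)+b(\xi)\in\mathcal C\}.$$

*Step 1: the target of the cycle.* By (S3), the map $b\mapsto(\bar\lambda-\lambda(0,b))/5$ is a contraction of $\mathcal B_{\varepsilon/4}(0)$ into itself. Let $b^\circ$ be its fixed point and $p^\circ=p(0,b^\circ)$. Then

$$\lambda^\circ=\bar\lambda-5b^\circ,\qquad\|p^\circ-p^*\|\le\varepsilon/4.$$

Define $\xi^\circ=(x^\circ,w^\circ)$ by $b(\xi^\circ)=b^\circ$. For any two points with $x$-components in $\mathcal B_R(x^*)$, (8) gives

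$$\|\Delta w\|\le\|\Delta x\|+\|\Delta b\|. \tag{22}$$

Since $b(\xi^0)=0$ and $\|\bar x-x^\circ\|\le5\varepsilon/4$, it follows that $\|\xi^0-\xi^\circ\|\le2\varepsilon$.

Set $r=17\kappa\varepsilon$ and $\mathcal U=\mathcal B_{6r}(\xi^\circ)$. On $\mathcal U$ we have $b=O(\kappa^2\varepsilon)$, and thus

$$\|\nabla^2S\|\le\|\nabla^2_{xx}L^c(x,\bar\lambda-5b)\|+5\|\nabla b\|^2\le11\kappa^2. \tag{23}$$

*Step 2: convexity.* Call $s$ a subgradient at $\xi\in\Omega$ if $s=\nabla\Psi(\xi)+(\nabla g^l(x)^\top\lambda,\kappa\lambda)$ for some $\lambda$ normal to $\mathcal C$ at $g(x)+b(\xi)$. Equivalently,

$$s=(v,0)+\nabla b(\xi)^\top\pi,\qquad v=\nabla_xL(x,\lambda),\qquad\pi=\lambda-\bar\lambda+5b(\xi).$$

Suppose that $\xi\in\mathcal U$ and $\|s\|\le115\kappa^2r$. The $w$-component of $s$ is $\kappa\pi$. Hence $\pi$ and $\lambda-\lambda^*$ are $O(\kappa^2\varepsilon)$, and $v=O(\kappa^3\varepsilon)$. By (S1), $(x,\lambda)=p(v,b(\xi))$. For $\xi'\in\Omega\cap\mathcal U$, Lemma 3 gives

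$$\Psi(\xi')\ge\Psi(\xi)+v^\top\Delta x+\pi^\top\Delta b+\tfrac12\|\Delta x\|^2+2\|\Delta b\|^2.$$

For $\pi\neq0$, comparing $\nabla^2_{xx}L^c$ at the multipliers $\lambda^*\pm R\pi/(2\|\pi\|)$ shows that $\|\nabla^2(\pi^\top g^c)\|\le2\kappa^2\|\pi\|/R\le1$ on $\mathcal B_{R/2}(x^*)$. Replacing $\Delta b$ by its linearization in $\pi^\top\Delta b$ therefore costs at most $\frac12\|\Delta x\|^2$. We obtain

$$\Psi(\xi')\ge\Psi(\xi)+s^\top(\xi'-\xi). \tag{24}$$

At $\xi=\xi^\circ$ we may take $v=0$ and $\pi=0$. Together with (22), this gives

$$\Psi(\xi')-\Psi(\xi^\circ)\ge\tfrac12\|x'-x^\circ\|^2+2\|b(\xi')-b^\circ\|^2\ge\tfrac16\|\xi'-\xi^\circ\|^2. \tag{25}$$

*Step 3: the local NLPs.* Suppose that $\|\tilde\xi^k-\xi^\circ\|\le r$. Let $\varphi$ be the sum of the objectives in (9), plus $S(\tilde\xi^k)$. By (23), on $\mathcal U$,

$$\Psi(\xi)+\tfrac{\kappa^2}{2}\|\xi-\tilde\xi^k\|^2\le\varphi(\xi)\le\Psi(\xi)+\tfrac{23\kappa^2}{2}\|\xi-\tilde\xi^k\|^2.$$

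Take a minimizer of $\varphi$ over the compact set $\Omega\cap\mathcal B_{5r}(\tilde\xi^k)$. Comparison with $\xi^\circ$ and (25) place it within $\sqrt{23}\,r<5r$ of $\tilde\xi^k$. Its blocks are therefore stationary points of (9). The stationary points form a closed set, since the $w_i$-equation expresses the multiplier continuously in $\xi_i$. Nearest ones thus exist, and $\|\xi^{k+1}-\tilde\xi^k\|\le5r$.

By the KKT conditions of (9), $s=s^{k+1}$ is a subgradient at $\xi^{k+1}$. With $y=\tilde\xi^k-\xi^{k+1}$, (23) gives $\|s-\theta y\|\le11\kappa^2\|y\|\le\theta\|y\|$. Hence

$$\|s\|\le115\kappa^2r,\qquad s^\top y\ge\|s\|^2/(2\theta). \tag{26}$$

*Step 4: acceleration.* We use the potential argument of [16]. Define

$$\alpha_k=\frac{k(k+1)}{4\theta},\qquad\Lambda_k=\alpha_k\big(\Psi(\xi^k)-\Psi(\xi^\circ)\big)+\tfrac12\|\eta^k-\xi^\circ\|^2.$$

The increment $h_k=\alpha_{k+1}-\alpha_k=(k+1)/(2\theta)$ satisfies $h_k^2\le\alpha_{k+1}/\theta$ and $\alpha_{k+1}\tilde\xi^k=\alpha_k\xi^k+h_k\eta^k$. Apply (24) at $\xi^{k+1}$, with $\xi'=\xi^k$ and weight $\alpha_k$, and with $\xi'=\xi^\circ$ and weight $h_k$. The first application is not needed for $k=0$. By (26),

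$$\Lambda_{k+1}-\Lambda_k\le-\alpha_{k+1}s^\top y+\tfrac12h_k^2\|s\|^2\le0.$$

So $\Lambda_{k+1}\le\Lambda_0\le2\varepsilon^2$. With (25), this gives $\|\eta^{k+1}-\xi^\circ\|\le2\varepsilon$ and $\|\xi^{k+1}-\xi^\circ\|^2\le288\kappa^2\varepsilon^2\le r^2$. Hence $\|\tilde\xi^{k+1}-\xi^\circ\|\le r$, and Step 3 applies to all $k$ by induction.

Finally, (25) and $n\ge140\kappa$ give

$$\|\bar p^+-p^\circ\|^2=\|x^n-x^\circ\|^2+25\|b(\xi^n)-b^\circ\|^2\le\frac{25}{2}\cdot\frac{2\varepsilon^2}{\alpha_n}\le\frac{1200\kappa^2\varepsilon^2}{n^2}\le\frac{\varepsilon^2}{16}.$$

Together with Step 1, $\|\bar p^+-p^*\|\le\varepsilon/2$. ∎

### C. Proof of Theorem 3

Write $\rho=\rho_*$ and take any $\varepsilon>0$. Both constructions have zero cost and linear equality constraints with Jacobian $(c+\gamma)I-cY$, where $\|Y\|\le1$ and $Y$ couples only neighbors. They therefore satisfy Assumption 1 and have constants $(c,\gamma)$ for every $R$.

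*Case i).* On the path $0,\dots,n$ with $n=q+1$, impose

$$(c+\gamma)x_0=\pm\varepsilon,\qquad(c+\gamma)x_i=cx_{i-1},\quad i\ge1.$$

Then $\|K(p^0-p^*)\|=\varepsilon$ and $x_n^*=\pm\varepsilon\rho^n/(c+\gamma)$. Only agent 0 knows the sign, so after $q$ rounds agent $n$ has the same output in both instances. In one of them its error is at least $\varepsilon\rho^n/(c+\gamma)$. Since $\gamma/(c+\gamma)=1-\rho$, this is (16).

*Case ii).* For a unit vector $v_0$ and an orthogonal matrix $Q$, impose

$$(c+\gamma)x_i-cQx_j=\varepsilon v_0,\qquad\{i,j\}=\{1,2\}.$$

Then $\|K(p^0-p^*)\|=\sqrt2\,\varepsilon$ and

$$x_1^*=x_2^*=\frac{\varepsilon}{c+\gamma}\sum_{k\ge0}\rho^kQ^kv_0.$$

An evaluation of $F^c$ reveals only products of $Q$ and $Q^\top$ with the queried vectors. We build $Q$ as a partial isometry, starting from the zero subspace, in a sufficiently large dimension.

At each stage, let $Z$ be the span of $v_0$, the current domain and range, and all vectors queried so far. Choose subspaces $W,W'$ of the required dimensions, orthogonal to $Z$ and to each other. Map the orthogonal complement of the domain in $Z$ isometrically onto $W$. Map $W'$ isometrically onto the orthogonal complement of the range in $Z$. This determines $Q$ and $Q^\top$ on $Z$ and answers the queries.

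By induction, $v_k=Q^kv_0$ lies in the subspace $W$ of stage $k$. It is orthogonal to $v_0,\dots,v_{k-1}$ and to the domain $Z\oplus W'$ after that stage. Continue without queries up to a large stage $n$, and complete the map to an orthogonal matrix $Q_+$.

The matrix $Q_-=Q_+(I-2v_qv_q^\top)$ gives the same answers in the first $q$ stages. It satisfies $Q_-^kv_0=v_k$ for $k\le q$ and $Q_-^kv_0=-v_k$ for $q<k\le n$. As $n\to\infty$, the distance between the two solutions tends to

$$\frac{2\sqrt2\,\varepsilon\rho^{q+1}}{(c+\gamma)\sqrt{1-\rho^2}}.$$

For large $n$, the common output thus has error at least $\sqrt2\,\varepsilon\rho^{q+1}/(c+\gamma)$ on one instance. This is (16). ∎

### D. Proof of Theorem 4

Write $\rho=\rho_*$, so that $m\le m_*$ is equivalent to $a\rho^m\ge1$.

*Necessity.* Fix a time $t$. On the path $0,\dots,n$ with $n=mt+1$, consider

$$\underline x_i^{+}=a\underline x_i+(c+\gamma)u_i-cu_{i-1},\qquad u_{-1}=0.$$

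This plant belongs to the class, because $BB^\top\succeq\gamma^2I$. The quantity $y=\sum_i\rho^{n-i}\underline x_i$ satisfies $y^+=ay+(c+\gamma)u_n$.

Compare the two initial states with $\underline x_0^0=\pm1$ and all other components zero. Agent $n$ applies the same inputs in both cases at times $0,\dots,t-1$. At time $t$, the two values of $y$ therefore differ by $2a^t\rho^n$. By the Cauchy–Schwarz inequality, one of the trajectories satisfies

$$\|\underline x^t\|\ge\rho\sqrt{1-\rho^2}\,(a\rho^m)^t.$$

Since $t$ is arbitrary, $a\rho^m\ge1$ excludes a uniform bound $C\beta^t$.

*Sufficiency.* Let $a\rho^{m-1}<1$, and divide time into periods of $T$ steps. During each period, the agents apply the inputs computed in the previous one, or zero in the first. Meanwhile, they use $T$ rounds to predict the state $\hat x$ at the start of the next period. They use the remaining rounds to approximate the solution $y^*$ of the optimal control problem

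$$\min\|y\|^2\quad\text{s.t.}\quad Ey=r,\qquad r=(A\hat x,0,\dots,0),$$

where $y$ stacks inputs and states. Note that $\|y^*\|\le a\|\hat x\|/\gamma$.

Put $K=E^\top=M+N$, with $M$ block diagonal over the agents and $\|N\|\le c$. Then $y^*=K\lambda^*$, where $K^\top K\lambda^*=r$. Run (7) on $\lambda$, starting from zero, with $M^\top M$ in place of the squared local matrix and with

$$s=M\lambda+Nz,\qquad d=M^\top K\lambda+N^\top s+c^2(\lambda-z)-r.$$

Each iteration takes one round. In terms of the errors, $d=K^\top Ke+D(e-\zeta)$, so (19) holds with $\psi^q=0$. One round is needed to form $r$ and one to form $y=K\lambda$. This leaves $q=(m-1)T-2$ iterations, and (21) gives

$$\|y-y^*\|\le(2q+1)\rho^q\,a\|\hat x\|/\gamma.$$

Let $\Gamma=a^2/\gamma^2$. Along the optimal trajectory, let $J_t$ be $\|\underline x^t\|^2$ plus the remaining cost. Tails of this trajectory are optimal, so $J_t\le(1+\Gamma)\|\underline x^t\|^2$. Hence

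$$J_{t+1}\le J_t-\|\underline x^t\|^2\le\frac{\Gamma}{1+\Gamma}J_t.$$

This bounds the optimal terminal state. Adding the effect of the input error through (18), the state after the plan has been applied has norm at most

$$\left[\sqrt{1+\Gamma}\Big(\frac{\Gamma}{1+\Gamma}\Big)^{T/2}+\frac{\bar b\sqrt T}{\gamma}(2q+1)\,a^T\rho^q\right]\|\hat x\|.$$

Since $a\rho^{m-1}<1$, the bracket is at most $\frac12$ for some $T$ depending only on $a,\bar b,c,\gamma,m$. After the first period, the state norm thus shrinks by at least half in every period. Within a period, states and inputs are bounded by a uniform multiple of the state at its start. This proves the claim with $\beta=2^{-1/T}$. ∎
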